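# The value of unlabeled data in density-weighted kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-supervised model of Lv and Feng, the regression function has regularity $r$ with respect to a kernel integral operator weighted by the square of the unknown marginal density. We study this model on $[0,1]^d$ for $\tau$-Hölder densities bounded away from zero. For kernels generating the Sobolev space $H^s$, we determine the minimax risk up to constants, for every $r>0$ and all labeled and unlabeled sample sizes. Unlabeled data improve the rate exactly when $r(d-4\tau)>d+4\tau+d\tau/s$, and we find how many are needed to replace knowledge of the marginal. The same rate holds if the square is replaced by any positive $C^4$ function whose second derivative at $1$ is nonzero. The upper bound holds for every Mercer kernel with the same eigenvalue decay. The density may vanish when $1/2\le r\le1$ or $r\ge3/2$.

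*Keywords:* Semi-supervised learning; Parzen windows; Minimax rates; Source conditions; Reproducing kernel Hilbert spaces

## 1. Introduction

In many learning tasks inputs are cheap and labels are expensive. Unlabeled inputs describe the marginal distribution, and semi-supervised methods use this description to decide which predictors are simple. The basic questions are whether this improves on every supervised method, and how many unlabeled points the improvement requires.

The known answers depend on the model. Lafferty and Wasserman [15] showed that some common graph-based regularizers do not give faster rates. Gains have been proved under cluster, manifold and density-sensitive assumptions [22,19,1]. Göpfert et al. [11] observed that many such results reveal the exact marginal to the learner or let the class of distributions vary with the sample size. They argued for comparisons on a fixed class with finitely many unlabeled points. For graph-based methods, [21] gives a sufficient number of unlabeled points, and [12] obtains optimal rates without any when the density is smooth enough. Known and unknown marginals are compared in [10] for an additive model whose function class depends on the design.

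In kernel regression, regularity is usually measured by a power $r$ of the integral operator of the marginal distribution. For $r\ge1/2$, supervised spectral algorithms are then minimax optimal [6,4]. Unlabeled data have served to extend such upper bounds to smaller $r$ [7].

Lv and Feng [17] proposed weighting the squared loss by a Parzen window estimate of the marginal density $p$, computed from $m$ labeled and $n$ unlabeled inputs. This leads to the integral operator of the measure $p^2dx$. For $0<r\le1$ and $\tau$-Hölder densities, $\tau\le1$, they state a squared error bound of order $m^{-2\tau r/(2\tau(r+1)+d)}$. The bound does not involve $n$, so it leaves open whether unlabeled data help in their model. We answer this question by finding the minimax risk as a function of $m$ and $n$.

Let $X=[0,1]^d$ and let $\|\cdot\|_2$ be the norm of $L^2(X,dx)$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(\cdot,x)$ and $\kappa=\sup_xK(x,x)$. Its Mercer expansion in $L^2(X,dx)$ is $K(x,x')=\sum_j\mu_ju_j(x)u_j(x')$, with $\mu_1\ge\mu_2\ge\cdots$.

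Fix $\tau>0$, $c_p>1$ and an interval $I=[p_-,p_+]$ with $0\le p_-<1<p_+$. Let $\mathcal P$ be the set of probability densities $p:X\to I$ with $\|p\|_{C^\tau}\le c_p$. This norm is the maximum of the sup norms of the derivatives of order less than $\tau$ and the Hölder seminorms, of exponent $\tau+1-\lceil\tau\rceil$, of the highest ones.

Given a known weight function $\varphi:I\to[0,\infty)$, put $w=\varphi(p)$, $\|f\|_w^2=\int f^2w\,dx$ and
$$L_pf=\int_XK_x\,f(x)\,w(x)\,dx .$$
Let $\sigma_j$ be the positive eigenvalues of $L_p$, with eigenfunctions $e_j\in\mathcal H_K$ orthonormal in $L^2(w\,dx)$. The functions $\sqrt{\sigma_j}e_j$ are orthonormal in $\mathcal H_K$.

**Definition 1.** Fix $r,R,M>0$. The class $\mathcal M$ consists of the distributions $\rho$ on $X\times[-M,M]$ whose marginal $\rho_X$ has a density $p\in\mathcal P$ and whose regression function is
$$f_\rho=L_p^rg:=\sum_j\sigma_j^rg_je_j,\qquad \sum_jg_j^2\le R^2. \tag{1.1}$$
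For $m\ge2$ labeled and $n\ge0$ unlabeled independent observations, the minimax risk is
$$\mathcal R(m,n)=\inf_{\hat f}\sup_{\rho\in\mathcal M}\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}} .$$
We write $\mathcal R(m,\infty)$ when the learner is given $p$.

The usual source condition is the case $\varphi(z)=z$. That of [17] is the case $\varphi(z)=z^2$. There the operator is divided by $\int p^2\in[1,p_+]$ and $g$ is measured in $L^2_{\rho_X}$, which changes only constants when $p_->0$. On the cube we do not impose the boundary condition of [17].

**Assumption 1.** The function $\varphi$ is Lipschitz and $\varphi(1)>0$. Either $\varphi>0$ on $I$, or $r\in[1/2,1]\cup[3/2,\infty)$. For some $0<\gamma\le1$ and $c_K>0$,
$$\sum_{j>k}\mu_j\le c_Kk^{1-1/\gamma},\qquad k\ge1. \tag{1.2}$$

Every Mercer kernel satisfies (1.2) with $\gamma=1$. We call $K$ a *Sobolev kernel* if $\mathcal H_K=H^s(X)$ with equivalent norms for some $s>d/2$. Matérn kernels are examples. In this case $\mu_j\asymp j^{-2s/d}$ [9], and we always take $\gamma=d/(2s)$.

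Constants in $\lesssim$ and $\asymp$ may depend on the class $\mathcal M$, but not on $m$, $n$ or $\rho$. Set
$$N=m+n,\qquad \theta=\frac{4\tau}{4\tau+d}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\varphi\in C^4(I)$. Then*
$$\mathcal R(m,n)\lesssim m^{-\frac{2r}{2r+\gamma}}+\frac1m\Big(\frac m{N^{2\theta}}\Big)^{\frac{\gamma}{2+\gamma-\gamma\theta}},\qquad \mathcal R(m,\infty)\lesssim m^{-\frac{2r}{2r+\gamma}} . \tag{1.3}$$
*If $K$ is a Sobolev kernel and $\varphi''(1)\ne0$, both relations hold with $\asymp$.*

**Corollary 1.** *Under all the hypotheses of Theorem 1, the ratio $\mathcal R(m,0)/\mathcal R(m,\infty)$ grows like a positive power of $m$ if*
$$r(d-4\tau)>d+4\tau+2\gamma\tau, \tag{1.4}$$
*and is bounded otherwise. Moreover, $\mathcal R(m,n)\asymp\mathcal R(m,\infty)$ if and only if*
$$m+n\gtrsim m^{\frac{2r-2+\gamma\theta}{2\theta(2r+\gamma)}} . \tag{1.5}$$

Under these hypotheses, then, unlabeled data do not improve the rate in the range $r\le1$ considered in [17]. Beyond the threshold (1.4), further regularity no longer improves the supervised minimax rate, and unlabeled data remove this saturation. For example, let $\varphi(z)=z^2$, $d=s=12$, $\tau=1$ and $r=4$. The risk falls from $m^{-17/19}$ at $n=0$ to $m^{-16/17}$, which it reaches at $n\asymp m^{49/34}$. The class is fixed and the unlabeled sample is finite, as advocated in [11].

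The gain comes from the nonlinearity of $\varphi$. It disappears for affine weights and is larger for weights with a corner, such as the clipped weight $z\min\{z,1\}$.

**Theorem 2.** *Suppose that Assumption 1 holds, and put*
$$\Gamma=\frac1m\big(mN^{-\frac{2\tau}{2\tau+d}}\big)^{\frac\gamma{2+\gamma}}.$$

(i) *If $\varphi$ is affine, then $\mathcal R(m,n)\lesssim m^{-2r/(2r+\gamma)}$ for all $n\ge0$. This is sharp for Sobolev kernels.*

(ii) *In general, $\mathcal R(m,n)\lesssim m^{-2r/(2r+\gamma)}+\Gamma$. If $K$ is a Sobolev kernel and $\varphi(1+z)+\varphi(1-z)-2\varphi(1)=c_\varphi|z|+O(z^2)$ with $c_\varphi\ne0$, then*
$$\mathcal R(m,n)\gtrsim m^{-\frac{2r}{2r+\gamma}}+\Gamma\,(\log N)^{-\frac{2\gamma}{2+\gamma}} .$$

For a Sobolev kernel and such a corner, unlabeled data give a polynomial gain for every $d$ and $\tau$, as soon as $r>1+(2+\gamma)\tau/d$.

The mechanism behind Theorem 1 is as follows. Oscillations of $p$ that are too fine to detect still shift the local averages of $\varphi(p)$. On a partition into $k$ cells, these shifts can have squared size $(k/N^2)^\theta$, and they move $f_\rho$ by a squared distance $\mu_k^2(k/N^2)^\theta$. The labels cannot identify them while this is below $k/m$. Equating the two quantities gives the second term of (1.3).

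The threshold $\tau=d/4$ and the use of random oscillations come from the estimation of scalar integral functionals [2,3]. Our bias corrections follow the ideas of [3,14,20]. Rates that combine regression and functional estimation also occur for treatment effects [13]. Our task is to carry these phenomena through arbitrary powers of an unknown operator, when the labels also carry information about that operator.

Section 2 describes the algorithm. Sections 3 and 4 bound its sample and approximation errors. Section 5 contains the lower bounds, and Section 6 derives the rates.

## 2. Semi-supervised algorithm with corrected density estimators

The algorithm builds a feature space from the inputs and then fits the labels by least squares. It has three versions, for affine, $C^4$ and Lipschitz $\varphi$. Put
$$\alpha=\tau/d,\qquad J_0=N^{1/(2\alpha+1)},\qquad \eta=J_0^{-\alpha},$$
so that $\eta^2=J_0/N$ and $\theta=4\alpha/(4\alpha+1)$. Let
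$$k_1=m^{\frac\gamma{2r+\gamma}},\qquad k_2=(mN^{-2\theta})^{\frac\gamma{2+\gamma-\gamma\theta}},\qquad k_3=(m\eta^2)^{\frac\gamma{2+\gamma}} .$$
The integer $k$ and the accuracies $v_t$, $t\ge1$, are defined as follows.

| Version | $k$ | $v_t^2$ |
|---|---|---|
| affine | $\lceil k_1\rceil$ | $t/N$ |
| $C^4$ | $\lceil\max\{k_1,k_2\}\rceil$ | $t/N+(t/N^2)^\theta$ |
| Lipschitz | $\lceil\max\{k_1,k_3\}\rceil$ | $\eta^2$ |

Set $\lambda=k^{-1/\gamma}$ and $\vartheta^2=k/(m\lambda^2)$. The choice of $k$ gives
$$\lambda^{r-1}\le\vartheta,\qquad (k/N^2)^{\theta/2}\le\vartheta\ \ (C^4\text{ version}),\qquad \eta\le\vartheta\ \ (\text{Lipschitz version}). \tag{2.1}$$
If $r>1$, then $k_1,k_2,k_3\le m^{\gamma/(2+\gamma)}$, using $N\ge m$ for $k_2$. Hence $\vartheta\lesssim1$ in that case.

Write $r=\beta+\ell$, where $0<\beta\le1$ and $\ell\ge0$ is an integer. Reserve $\lceil m/2\rceil$ labeled examples for the final fit. If $\ell\ge1$, form $\ell$ groups from the other inputs, each consisting of four blocks of equal size $\asymp N$. This is possible unless $N$ is bounded, and then the upper bounds are trivial.

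**Windows.** For $J\ge1$, cut $X$ into $\lceil J^{1/d}\rceil^d$ equal cubes. Let $\Pi_J$ be the orthogonal projection of $L^2(dx)$ onto piecewise polynomials of degree less than $\tau$. Its kernel $\Phi_J(x,x')$ vanishes unless $x$ and $x'$ lie in the same cube, and
$$|\Phi_J|\lesssim J,\qquad \|p-\Pi_Jp\|_\infty\lesssim J^{-\alpha}. \tag{2.2}$$
Fix one group, and let $P^0,\dots,P^3$ be the empirical measures of its blocks. Define the window estimators
$$\hat p^{\,i}_J(x)=\int\Phi_J(x,x')\,P^i(dx').$$
The pilot estimator $\tilde p$ is $\hat p^{\,0}_{J_0}$ clipped to $I$.

**Estimating the weight.** For $t\ge1$ we define a signed measure $\hat w_t$. If $\varphi(z)=a_0+a_1z$, take $\hat w_t=a_0\,dx+a_1P^1$. In the Lipschitz version take $\hat w_t=\varphi(\tilde p)\,dx$. In the $C^4$ version put
$$J_2=\max\{J_0,(N^2/t)^{1/(4\alpha+1)}\},\qquad J_3=\max\{J_0,J_2/\sqrt{J_0}\},$$
and let $D=P^1-\tilde p\,dx$ and $D^i_J=\hat p^{\,i}_J-\tilde p$, where superscripts index blocks. Define
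$$Z_1=D,\qquad Z_2=D^2_{J_2}\,(2D-D^1_{J_2}dx),\qquad Z_3=D^3_{J_3}D^2_{J_3}\,(3D-2D^1_{J_3}dx),$$
$$\hat w_t=\varphi(\tilde p)\,dx+\sum_{j=1}^3\frac{\varphi^{(j)}(\tilde p)}{j!}Z_j . \tag{2.3}$$

**Estimating the operator.** Let $\kappa_k(x)=\sum_{j>k}\mu_ju_j(x)^2$. Partition $X$ into
$$X_0=\{\kappa_k\le k\lambda\},\qquad X_i=\{2^{i-1}k\lambda<\kappa_k\le2^ik\lambda\},\quad i\ge1,$$
and discard the empty sets. Since $\kappa_k\le\kappa$, $k\lambda\le1$ and $\int\kappa_k\lesssim k\lambda$, the remaining sets satisfy
$$|X_i|\lesssim2^{-i},\qquad 2^ik\lambda\lesssim1. \tag{2.4}$$
Define
$$\hat Lf=\sum_i\int_{X_i}K_x\,f(x)\,\hat w_{2^ik}(dx),\qquad f\in\mathcal H_K.$$
The $\ell$ groups give independent copies $\hat L_1,\dots,\hat L_\ell$.

**The predictor.** Let
$$V_0=\operatorname{span}\{u_j:j\le k,\ \mu_j>0\},\qquad V_i=V_0+\hat L_iV_{i-1}\quad(1\le i\le\ell). \tag{2.5}$$
Then $\dim V_\ell\le(\ell+1)k$. The predictor $\hat f$ is the least squares fit in $V_\ell$ to the reserved examples, clipped to $[-M,M]$. Among several minimizers we choose the one of least $\mathcal H_K$ norm.

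## 3. Sample error estimate

The error due to the labels is controlled by a bound for truncated least squares from [18]. We include its short proof.

**Lemma 1.** *Let $V\subset\mathcal H_K$ be a fixed finite-dimensional space. The clipped least squares fit $\hat f$ in $V$ to $m'$ examples satisfies*
$$\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\le\inf_{f\in V}\|f-f_\rho\|^2_{L^2_{\rho_X}}+\frac{8M^2\dim V}{m'+1}.$$

**Proof.** Fit $m'+1$ examples by least squares. Let $r_i$ be the residuals and $h_i\in[0,1]$ the diagonal entries of the projection matrix, so that $\sum h_i\le\dim V$. If $h_i<1$, the fit omitting example $i$ has residual $r_i/(1-h_i)$ at that example. Its squared error $E_i$ after clipping therefore satisfies $(1-h_i)^2E_i\le r_i^2$, which is also true if $h_i=1$. Since $E_i\le4M^2$, we get $E_i\le r_i^2+8M^2h_i$.

Average over $i$, use exchangeability and the minimality of $\sum r_i^2$, and subtract $\mathbb E(y-f_\rho(x))^2$. □

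We next consider the error due to the inputs. The test function below need not be smooth, which is what allows arbitrary Mercer kernels.

**Proposition 1.** *For each $t\ge1$ there is a random function $b_t$, determined by $\tilde p$ and $p$, such that for every bounded Borel function $F$,*
$$\mathbb E\Big[\int F\,d\hat w_t\,\Big|\,\tilde p\Big]=\int F(w+b_t)\,dx,$$
$$\sup_x\mathbb E\,b_t(x)^2\lesssim v_t^2,\qquad \mathbb E\operatorname{Var}\Big(\int F\,d\hat w_t\,\Big|\,\tilde p\Big)\lesssim\frac{v_t^2}t\|F\|_2^2 .$$

**Proof.** In the affine version $b_t=0$ and the variance is $O(\|F\|_2^2/N)$.

Put $\delta=p-\tilde p$. By (2.2), Rosenthal's inequality and $J_0\le N$,
$$\sup_x\mathbb E\,\delta(x)^8\lesssim J_0^{-8\alpha}+(J_0/N)^4+(J_0/N)^7\lesssim\eta^8. \tag{3.1}$$
This settles the Lipschitz version, where $|b_t|\lesssim|\delta|$ and the conditional variance is zero.

Consider (2.3), and let $\delta_J=\Pi_Jp-\tilde p$. Given $\tilde p$, the mean of $Z_1$ has density $\delta$. By independence of the blocks, the means of $Z_2$ and $Z_3$ have densities
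$$2\delta_{J_2}\delta-\delta_{J_2}^2=\delta^2-(\delta-\delta_{J_2})^2,$$
$$3\delta_{J_3}^2\delta-2\delta_{J_3}^3=\delta^3-(\delta-\delta_{J_3})^2(\delta+2\delta_{J_3}).$$
Taylor's formula, (2.2) and $J_3\ge J_0$ give
$$|b_t|\lesssim\delta^4+J_2^{-2\alpha}+J_3^{-2\alpha}(|\delta|+\eta).$$
We have $J_3^{-2\alpha}\eta\le J_2^{-2\alpha}\le(t/N^2)^{\theta/2}$ and $\eta^8\le N^{-2\theta}$. The bound on $b_t$ follows from (3.1).

The term containing $Z_1$ has conditional variance $O(\|F\|_2^2/N)$. Fix $j\in\{2,3\}$, and write $J=J_j$, $F_j=F\varphi^{(j)}(\tilde p)/j!$ and $S=\delta^2+J/N$. Since $J\ge J_0$, we have $J^{-2\alpha}\le J/N$, and hence
$$\mathbb E[D^i_J(x)^2\mid\tilde p]\lesssim S(x). \tag{3.2}$$
Apply the Efron–Stein inequality to $\int F_j\,dZ_j$, conditionally on $\tilde p$, with blocks $1,\dots,j$ as the independent variables. When all blocks but one are fixed, this integral is a constant plus the average of a function $H$ over the remaining block. Its variance is then $O(\|H\|_2^2/N)$.

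For block 1,
$$H=\big(j\,\mathrm{Id}-(j-1)\Pi_J\big)\Big(F_j\prod_{i=2}^jD^i_J\Big),$$
so (3.2) gives $\mathbb E[\|H\|_2^2\mid\tilde p]\lesssim\int F^2S^{j-1}$.

For a block $i\ge2$, let $U=F_j\prod_{2\le i'\le j,\ i'\ne i}D^{i'}_J$. Then
$$H=j\int\Phi_J(x,\cdot)U(x)\,D(dx)-(j-1)\Pi_J(UD_J^1).$$
Given $U$ and $\tilde p$, the integral has mean $\Pi_J(U\delta)$. Its variance as an element of $L^2(dx)$ is
$$\lesssim\frac1N\int U(x)^2\Phi_J(x,x)p(x)\,dx\lesssim\frac JN\|U\|_2^2.$$
With (3.2), this again gives $\mathbb E[\|H\|_2^2\mid\tilde p]\lesssim\int F^2S^{j-1}$.

By (3.1), $\mathbb ES(x)^{j-1}\lesssim(J/N)^{j-1}$. The expected conditional variance of $\int F\,d\hat w_t$ is therefore
$$\lesssim\Big(\frac1N+\frac{J_2}{N^2}+\frac{J_3^2}{N^3}\Big)\|F\|_2^2 .$$
Since $2/(4\alpha+1)\le1+1/(2\alpha+1)$, we have $J_2\le NJ_0$. Hence $J_3^2/N^3\le1/N+J_2/N^2$. Finally, $tJ_2/N^2\le t/N+(t/N^2)^\theta$. □

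Let $P$ be the orthogonal projection of $\mathcal H_K$ onto $V_0$, and let $P^\perp=\mathrm{Id}-P$. Condition (1.2) and monotonicity imply $\mu_{k+1}\lesssim\lambda$. The Mercer expansion therefore gives
$$\|P^\perp f\|_2^2\lesssim\lambda\|P^\perp f\|_K^2,\qquad \Big\|P^\perp\!\int K_xF(x)\,dx\Big\|_K^2=\sum_{j>k}\mu_j\Big(\int u_jF\Big)^2\lesssim\lambda\|F\|_2^2. \tag{3.3}$$
For $r>1$, define
$$\beta_*=\min\{r-1,1/2\},\qquad \|f\|_*=\max_i2^{i\beta_*}\|f1_{X_i}\|_2 .$$
By (2.4), $\|f\|_*\lesssim\|f\|_\infty\lesssim\|f\|_K$.

**Proposition 2.** *If $r>1$, then for every fixed $f\in\mathcal H_K$,*
$$\mathbb E\|P^\perp(\hat L-L_p)f\|_K^2\lesssim\lambda\vartheta^2\|f\|_*^2 .$$

**Proof.** Fix $i$, and put $t=2^ik$ and $F=f1_{X_i}$. On $X_i$ we have $\kappa_k\le t\lambda$. By Proposition 1 and (3.3), the contribution of $X_i$ has mean squared norm
$$\sum_{j>k}\mu_j\,\mathbb E\Big(\int u_jF\,(d\hat w_t-w\,dx)\Big)^2\lesssim\lambda\,\mathbb E\|Fb_t\|_2^2+\frac{v_t^2}t\int F^2\kappa_k\lesssim\lambda v_t^2\|F\|_2^2 .$$
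By Minkowski's inequality, it suffices to prove $\sum_iv_{2^ik}2^{-i\beta_*}\lesssim\vartheta$.

In the Lipschitz version this follows from (2.1). In the other two versions, (2.4) gives
$$\sum_i(2^ik/N)^{1/2}\lesssim(\lambda N)^{-1/2}\le\vartheta.$$
It remains to bound $\sum_i(2^ik/N^2)^{\theta/2}2^{-i\beta_*}$ in the $C^4$ version.

If $\beta_*>\theta/2$, the sum is $O((k/N^2)^{\theta/2})$, and (2.1) applies. Otherwise $\beta_*=r-1\le\theta/2$. Since $k/\lambda\le m\vartheta^2\lesssim N$, (2.4) shows that there are $O(\log N)$ terms, each equal to
$$(2^ik)^{\theta/2-\beta_*}k^{\beta_*}N^{-\theta}\lesssim\lambda^{r-1}\Big(\frac k{\lambda N^2}\Big)^{\theta/2}\lesssim\lambda^{r-1}N^{-\theta/2}.$$
Their sum is $O(\lambda^{r-1})$, and (2.1) applies again. □

## 4. Approximation error estimate

With $g$ as in (1.1), let $h_i=L_p^{\beta+i}g$. Then $h_i=L_ph_{i-1}$ and $h_\ell=f_\rho$. Since $\sigma_j\le\kappa\max_I\varphi$, we have $\|h_0\|_w\lesssim1$, and $\|h_i\|_K\lesssim1$ whenever $\beta+i\ge1/2$.

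The fractional power $L_p^\beta$ need not be estimated, because the fixed space $V_0$ already approximates $h_0$.

**Lemma 2.** *There is a nonrandom $f_0\in V_0$ with*
$$\|h_0-f_0\|_w\lesssim\lambda^\beta,\qquad \|f_0\|_K\lesssim\lambda^{\min\{\beta-1/2,0\}}.$$
*If $\beta\ge1/2$ or $\varphi>0$ on $I$, then $\|h_0-f_0\|_2\lesssim\lambda^\beta$. If $1<r<3/2$ and $\varphi>0$ on $I$, then $\|f_0\|_*\lesssim1$.*

**Proof.** Suppose first that $\beta\ge1/2$. The operator $L_p$ is positive on $\mathcal H_K$, with $\langle f,L_pf\rangle_K=\|f\|_w^2$. Also $h_0=L_p^{\beta-1/2}\tilde g$ with $\|\tilde g\|_K\le R$. For a unit vector $f$ in the range of $P^\perp$, Jensen's inequality for the spectral measure and (3.3) give
$$\|L_p^{\beta-1/2}f\|_K^2\le\langle f,L_pf\rangle_K^{2\beta-1}\lesssim\lambda^{2\beta-1}.$$
Hence $\|P^\perp h_0\|_K\lesssim\lambda^{\beta-1/2}$. By (3.3), $f_0=Ph_0$ has the required properties.

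Now let $\beta<1/2$. For $z>0$, let $h^z$ be the part of the expansion of $h_0$ with $\sigma_j\ge z$. Then
$$\|h_0-h^z\|_w\le Rz^\beta,\qquad\|h^z\|_K\le Rz^{\beta-1/2}.$$
Take $f_0=Ph^\lambda$. The first two claims follow from (3.3). If $\varphi>0$ on $I$, the norms $\|\cdot\|_w$ and $\|\cdot\|_2$ are equivalent, which gives the third.

For the last claim we have $\beta_*=\beta$. Taking $z=2^{-i}$ and using (2.4),
$$\|f_01_{X_i}\|_2\le\|f_0-h_0\|_2+\|h_0-h^z\|_2+|X_i|^{1/2}\|h^z\|_\infty\lesssim\lambda^\beta+2^{-i\beta}\lesssim2^{-i\beta}.\qquad□$$

**Proposition 3.** *Under Assumption 1, $\ \mathbb E\inf_{f\in V_\ell}\|f-f_\rho\|_2^2\lesssim k/m$.*

**Proof.** By (2.1), $\lambda^{2r}\le\lambda^2\vartheta^2=k/m$. The case $\ell=0$ therefore follows from Lemma 2. For $\ell\ge1$, start from $f_0$ and define
$$f_i=Ph_i+P^\perp\hat L_if_{i-1}\in V_i .$$
The errors $\varepsilon_i=h_i-f_i$ satisfy
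$$\varepsilon_i=P^\perp L_p\varepsilon_{i-1}+P^\perp(L_p-\hat L_i)f_{i-1},\qquad i\ge1.$$
Since $f_{i-1}$ is independent of $\hat L_i$, Proposition 2 and (3.3) yield
$$\mathbb E\|\varepsilon_i\|_K^2\lesssim\lambda\,\mathbb E\|\varepsilon_{i-1}\|_w^2+\lambda\vartheta^2\,\mathbb E\|f_{i-1}\|_*^2,\qquad \|\varepsilon_i\|_w^2\lesssim\|\varepsilon_i\|_2^2\lesssim\lambda\|\varepsilon_i\|_K^2. \tag{4.1}$$

If $\ell=1$, Assumption 1 and Lemma 2 give $\|f_0\|_*\lesssim1$. Then (4.1) gives $\mathbb E\|\varepsilon_1\|_2^2\lesssim\lambda^{2r}+\lambda^2\vartheta^2$, as required.

If $\ell\ge2$, we only need $\|f_0\|_*^2\lesssim\lambda^{-1}$. It gives
$$\mathbb E\|\varepsilon_1\|_K^2\lesssim\lambda^{2\beta+1}+\vartheta^2\lesssim1,$$
so $\mathbb E\|f_1\|_K^2\lesssim1$. Induction in (4.1) now shows that, for $2\le i\le\ell$,
$$\mathbb E\|\varepsilon_i\|_K^2\lesssim\lambda^{2(\beta+i)-1}+\lambda\vartheta^2,\qquad \mathbb E\|f_i\|_K^2\lesssim1.$$
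Thus $\mathbb E\|\varepsilon_\ell\|_2^2\lesssim\lambda^{2r}+\lambda^2\vartheta^2\lesssim k/m$. □

## 5. Lower bound estimate

In this section $K$ is a Sobolev kernel and Assumption 1 holds. The number $k$ is now a free parameter, always the $d$th power of an integer, and $\lambda=k^{-1/\gamma}$.

We use labels in $\{-M,M\}$ whose conditional means are bounded by $M/2$. The Kullback–Leibler divergence between two such label distributions, with means $z$ and $z'$, is at most $4(z-z')^2/(3M^2)$. For the lemmas of Assouad and Fano we refer to [23].

After changing the sign of $u_1$ if necessary, fix a closed cube $Q\subset X$ on which $u_1>0$. Fix nonzero smooth functions $\chi$ and $\psi$, supported in the open unit cube, with $0\le\chi\le1$, $|\psi|\le1$ and $\int\psi=0$. Cut $Q$ into $k$ equal cubes $Q_j$, and let $\chi_j$ be the copy of $\chi$ on $Q_j$. Disjointness of the supports, together with interpolation between integer Sobolev orders, gives
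$$\|f\|_K\lesssim k^{s/d}\|f\|_2=\lambda^{-1/2}\|f\|_2,\qquad f\in\operatorname{span}\{\chi_1,\dots,\chi_k\}. \tag{5.1}$$

The first bound is of a standard type.

**Proposition 4.** $\ \mathcal R(m,n)\ge\mathcal R(m,\infty)\gtrsim m^{-2r/(2r+\gamma)}$.

**Proof.** A learner who knows $p$ can simulate unlabeled data, which gives the first inequality. For the second, take $p=1$ and $k\asymp k_1$. Let $\phi_j=u_j$ if $r\ge1/2$, and $\phi_j=\chi_j/\|\chi_j\|_2$ otherwise. Consider the functions
$$f=c\lambda^rk^{-1/2}\sum_{j\le k}\pm\phi_j.$$

If $r\ge1/2$, then $\mu_k\asymp\lambda$ gives $\|f\|_\infty\lesssim\|L_p^{-r}f\|_w\lesssim c$. If $r<1/2$, then $\|f\|_\infty\lesssim c$ directly, while Hölder's inequality and (5.1) give
$$\|L_p^{-r}f\|_w\le\|f\|_w^{1-2r}\|f\|_K^{2r}\lesssim c.$$
So these functions are admissible for small $c$. Changing one sign gives a divergence $O(mc^2\lambda^{2r}/k)=O(c^2)$. Assouad's lemma yields a risk $\gtrsim\lambda^{2r}$. □

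We now hide oscillations in the density. Let $J/k$ be a $d$th power and let $a>0$ be small. Let $\pi_0,\pi_1$ be symmetric probability measures on $[-1,1]$ with the same moments up to order $q\ge1$. Put
$$G(x)=\int\varphi\big(1+a\xi\psi(x)\big)\,(\pi_1-\pi_0)(d\xi),\qquad \Delta=\Big|\int_XG\Big|,\qquad u=\frac{Na^2}J .$$

**Proposition 5.** *For every $C_0\ge1$ there is $c>0$ such that the conditions*
$$a\le cJ^{-\alpha},\qquad k\ge1/c,\qquad J\ge k/c,\qquad\|G\|_\infty\le C_0\Delta, \tag{5.2}$$
$$u\le\frac14,\qquad J(2u)^{q+1}\le ck,\qquad \frac{a^2}{cJ}\le\Delta^2\lambda^2\le\frac{ck}m \tag{5.3}$$
*imply $\mathcal R(m,n)\ge c\Delta^2\lambda^2$.*

**Proof.** Implied constants may depend on $C_0$, but not on $c$, $q$, $\pi_0$ or $\pi_1$. We write $o(1)$ for quantities that tend to zero uniformly as $c\to0$.

*Step 1: the distributions.* Cut each $Q_j$ into $J/k$ equal small cubes, and let $\psi_1,\dots,\psi_J$ be the copies of $\psi$ on the small cubes. For $\xi\in[-1,1]^J$ set
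$$p_\xi=1+a\sum_i\xi_i\psi_i,\qquad w_\xi=\varphi(p_\xi).$$
Since $\|p_\xi-1\|_{C^\tau}\lesssim aJ^\alpha\le c$, we have $p_\xi\in\mathcal P$ and $p_\xi\ge1/2$ for small $c$.

For a bounded function $W$, define $T[W]f=\int K_xf(x)W(x)\,dx$ on $\mathcal H_K$. Its Hilbert–Schmidt norm is at most $\kappa\int|W|$. Let $l=\lceil r\rceil+1$ and
$$f_\xi=c_1T[w_\xi]^lu_1=L_{p_\xi}^r\big(c_1L_{p_\xi}^{l-r}u_1\big).$$
For a small fixed $c_1>0$, this satisfies (1.1) and $|f_\xi|\le M/2$.

Given $\omega\in\{0,1\}^k$, draw the $\xi_i$ independently, with law $\pi_{\omega_j}$ on the small cubes in $Q_j$. Put
$$\bar w_\omega=\mathbb E_\omega w_\xi,\qquad \bar h_\omega=c_1T[\bar w_\omega]^{l-1}u_1,\qquad\bar f_\omega=T[\bar w_\omega]\bar h_\omega .$$
We also have $|\bar f_\omega|\le M/2$ for small $c_1$. The restrictions of $w_\xi-\bar w_\omega$ to the small cubes are independent, centered and $O(a)$. Hence $\mathbb E_\omega\|T[w_\xi-\bar w_\omega]\|_{HS}^2\lesssim a^2/J$. Telescoping the difference of the $l$th powers gives
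$$\mathbb E_\omega\|f_\xi-\bar f_\omega\|_\infty^2\lesssim a^2/J\le c\Delta^2\lambda^2. \tag{5.4}$$

*Step 2: a separated family.* Let $\tilde G$ equal the copy of $G$ on every small cube. Then
$$\bar w_\omega=\bar w_0+\sum_j\omega_j\tilde G1_{Q_j}.$$
For uniform $\omega$, the Hilbert–Schmidt variance of $T[\bar w_\omega]$ is $O(\Delta^2/k)$. So for at least half of all $\omega$, this operator lies within $O(\Delta/\sqrt k)$ of its mean. Let $\Omega$ be a maximal subset of those $\omega$ with pairwise Hamming distances at least $k/8$. By Hoeffding's inequality, a Hamming ball of radius $k/8$ has probability at most $e^{-9k/32}$. Thus $\log|\Omega|\ge k/4$ for small $c$.

For distinct $\omega,\omega'\in\Omega$ we have $\|\bar h_\omega-\bar h_{\omega'}\|_\infty\lesssim\Delta/\sqrt k$. Moreover,
$$F:=\bar f_\omega-\bar f_{\omega'}=\int K_xU(x)\,dx,\qquad\|U\|_\infty\lesssim\Delta, \tag{5.5}$$
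where
$$U=(\bar w_\omega-\bar w_{\omega'})\bar h_\omega+\bar w_{\omega'}(\bar h_\omega-\bar h_{\omega'}).$$
Test $U$ against $\chi_*=\sum_j(\omega_j-\omega_j')\chi_j$. The second summand of $U$ contributes $o(1)\Delta$. The first contributes
$$\sum_{j:\,\omega_j\ne\omega_j'}\int\tilde G\,\bar h_\omega\chi_j .$$
Since $\bar w_\omega=\varphi(1)+O(a)$, we have $\bar h_\omega=c_2u_1+O(a)$ uniformly, where $c_2=c_1(\varphi(1)\mu_1)^{l-1}>0$. The function $u_1\chi_j$ has oscillation $o(1)$ on each small cube, because $u_1$ is uniformly continuous and $J/k\ge1/c$. Therefore
$$\int\tilde G\,\bar h_\omega\chi_j=c_2\Big(\int_XG\Big)\int u_1\chi_j+o(1)\frac\Delta k .$$
There are at least $k/8$ such terms, and $\int u_1\chi_j\gtrsim1/k$. Hence $|\int U\chi_*|\gtrsim\Delta$ for small $c$.

The reproducing property gives $\int U\chi_*=\langle F,\chi_*\rangle_K$ and $\|F\|_K^2=\int UF\lesssim\Delta\|F\|_2$. With (5.1) we obtain $\Delta^2\lesssim\lambda^{-1}\Delta\|F\|_2$, that is,
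$$\|\bar f_\omega-\bar f_{\omega'}\|_2\gtrsim\Delta\lambda . \tag{5.6}$$

*Step 3: information in the inputs.* Let $\omega$ be uniform on $\Omega$. Write $\mathbf x$ for all $N$ inputs, $\mathbf y$ for the labels and $\mathcal I$ for mutual information.

Since $\int\psi=0$, the allocation of the inputs to the small cubes and to $X\setminus Q$ is independent of $(\omega,\xi)$. Given this allocation and $\omega$, the samples in different small cubes are independent. In a cube containing $\nu$ points, the rescaled sample has one of the densities
$$\Lambda_b(x_1,\dots,x_\nu)=\int\prod_{i=1}^\nu\big(1+a\xi\psi(x_i)\big)\,\pi_b(d\xi),\qquad b=0,1.$$
By symmetry of $\pi_0$ and the arithmetic–geometric mean inequality, $\Lambda_0\ge(1-a^2)^{\nu/2}\ge(1+a^2)^{-\nu}$ when $a^2\le1/2$. The products of the $\psi(x_i)$ over distinct index sets are orthogonal. Expanding and using the matched moments, we get
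$$\mathrm{KL}(\Lambda_1\|\Lambda_0)\le\int\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le4(1+a^2)^\nu\sum_{j>q}\binom\nu ja^{2j}.$$
The count $\nu$ is binomial with success probability at most $1/J$, so
$$\mathbb E\Big[(1+a^2)^\nu\binom\nu j\Big]a^{2j}\le e^u\frac{(2u)^j}{j!}.$$
As $u\le1/4$, the expected divergence per cube is at most $11(2u)^{q+1}$. Using the law of $\mathbf x$ under $\omega=0$ as a reference, we conclude that
$$\mathcal I(\omega;\mathbf x)\le11J(2u)^{q+1}\le11ck. \tag{5.7}$$

*Step 4: information in the labels.* We use the covering argument of Yang and Barron [24]. By (5.5), the functions $\bar f_\omega$, $\omega\in\Omega$, lie in a translate of an $L^2$ ellipsoid with semi-axes $O(\Delta j^{-1/\gamma})$. The logarithm of its covering number at radius $\epsilon$ is $O((\Delta/\epsilon)^\gamma)$ [8, Section 1.3]. Hence these functions have a net $\mathcal N$, chosen among themselves, of radius $O(\Delta\lambda)$ and with $\log|\mathcal N|\le k/100$.

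As a reference for the conditional law of $\mathbf y$, take the uniform mixture of the label laws with regression functions in $\mathcal N$. Compare $f_\xi$ with the element of $\mathcal N$ nearest to $\bar f_\omega$. By (5.4), (5.3) and $p_\xi\le p_+$,
$$\mathcal I(\omega;\mathbf y\mid\mathbf x)\le\mathcal I(\omega,\xi;\mathbf y\mid\mathbf x)\le\log|\mathcal N|+O(m\Delta^2\lambda^2)\le\frac k{100}+O(ck). \tag{5.8}$$

*Step 5: conclusion.* For small $c$, (5.7) and (5.8) give $\mathcal I(\omega;\mathbf x,\mathbf y)\le k/16$. By Fano's inequality, every estimator of $\omega$ errs with probability at least $1/2$. By (5.6), every $\hat f$ then satisfies $\mathbb E\|\hat f-\bar f_\omega\|_2^2\gtrsim\Delta^2\lambda^2$.

On the other hand, $p_\xi\ge1/2$ and (5.4) give
$$\mathbb E\|\hat f-\bar f_\omega\|_2^2\le4\sup_{\rho\in\mathcal M}\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}+O(c\Delta^2\lambda^2).$$
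Taking $c$ small proves the claim. □

## 6. Learning rates and conclusion

Apply Lemma 1 conditionally on $V_\ell$, and then Proposition 3. Since $p\le p_+$, each version of the algorithm satisfies
$$\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\lesssim k/m, \tag{6.1}$$
with $k$ as in Section 2. If $p$ is known, the same proof works with $\hat L_i=L_p$ and $k=\lceil k_1\rceil$.

**Proof of Theorem 1.** The two terms of the first bound in (1.3) are $k_1/m$ and $k_2/m$, so (6.1) gives the upper bounds. Proposition 4 gives the lower bound $k_1/m$. Since $k_1\ge1$, it remains to show that $\mathcal R(m,n)\gtrsim k_2/m$ when $k_2$ exceeds a large constant.

Let $k$ be the least $d$th power with $k\ge k_2$. Then
$$k^2\lesssim mN^{-2\theta}\le N^{1-\theta}\le J_0.$$
In particular $k\le J_0$, which is equivalent to $(N^2/k)^{1/(4\alpha+1)}\ge J_0$. Let $J$ be the least number such that $J\ge(N^2/k)^{1/(4\alpha+1)}$ and $J/k$ is a $d$th power. Then $J\asymp(N^2/k)^{1/(4\alpha+1)}$ and $J/k\gtrsim k$.

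Take $a=c_0J^{-\alpha}$ and $q=1$. Let $\pi_0$ be the point mass at zero and $\pi_1$ the uniform law on $\{-1,1\}$. Then
$$G=\tfrac12\varphi''(1)a^2\psi^2+O(a^4),$$
so $\|G\|_\infty\asymp\Delta\asymp a^2$ for small $c_0$. This fixes $C_0$, and hence $c$, in Proposition 5. With constants independent of $c_0$,
$$u\le c_0^2,\qquad J(2u)^2\le4c_0^4k,\qquad \Delta^2\lambda^2\asymp c_0^4\Big(\frac k{N^2}\Big)^\theta k^{-2/\gamma}\asymp c_0^4\frac km,\qquad\frac{a^2}J\le\frac{c_0^2}m .$$
Choose $c_0$ small, and then the threshold for $k_2$ large. Conditions (5.2) and (5.3) hold, and Proposition 5 gives $\mathcal R(m,n)\gtrsim k_2/m$. □

**Proof of Corollary 1.** By Theorem 1, $\mathcal R(m,n)/\mathcal R(m,\infty)\asymp1+k_2/k_1$. For $N=m$, the ratio $k_2/k_1$ is a positive power of $m$ exactly when
$$(1-2\theta)(2r+\gamma)>2+\gamma-\gamma\theta,$$
which is (1.4). Solving $k_2\lesssim k_1$ for $N$ gives (1.5). □

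**Proof of Theorem 2.** Since $\Gamma=k_3/m$, the upper bounds follow from (6.1). Proposition 4 completes (i) and gives the first term of the lower bound in (ii). For the second term, we may assume that
$$k_4:=(m\eta^2/\log^2N)^{\gamma/(2+\gamma)}$$
exceeds a large constant. Then $N$ is large as well.

We use the moment-matching measures of [16] and [5, Lemma 1]. For every even $q\ge2$ there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $q$ and
$$\int|\xi|\,(\pi_1-\pi_0)(d\xi)\asymp1/q.$$

Let $k$ be the least $d$th power with $k\ge k_4$. Then $k^2\lesssim N\eta^2=J_0$. Choose $J\ge J_0$ with $J\asymp J_0$ and $J/k$ a $d$th power. Choose an even $q\asymp\log N$ with $2^q\ge J$, and let $a=c_0J^{-\alpha}$. By symmetry of the two measures,
$$G=\tfrac12c_\varphi a|\psi|\int|\xi|\,(\pi_1-\pi_0)(d\xi)+O(a^2).$$
Since $aq\to0$ as $N\to\infty$, we have $\|G\|_\infty\asymp\Delta\asymp a/q$. For $c_0\le1/2$,
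$$u\le c_0^2,\qquad J(2u)^{q+1}\le1,\qquad\Delta^2\lambda^2\asymp c_0^2\frac km,\qquad\frac{a^2}J\le\frac{c_0^2}m .$$
Choose $c_0$ small, and then the threshold for $k_4$ large. Proposition 5 gives $\mathcal R(m,n)\gtrsim k_4/m$, which is the second term. □

For Sobolev kernels and densities bounded away from zero, Theorem 1 settles the value of unlabeled data in the model of [17] on the cube. They improve the rate exactly beyond the threshold (1.4), and (1.5) gives the order of the number that is needed. The optimal algorithm uses the window estimates to construct features, and its final fit is unweighted.

Some cases remain open. When $\varphi$ vanishes somewhere on $I$, the ranges $r<1/2$ and $1<r<3/2$ are not covered. The lower bounds are proved only for Sobolev kernels, and Theorem 2(ii) leaves a logarithmic gap. The algorithm also uses the values of $r$, $\tau$ and $\gamma$.

## References

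[1] M. Azizyan, A. Singh, L. Wasserman, Density-sensitive semisupervised inference, Ann. Statist. 41 (2013) 751–771.

[2] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[3] L. Birgé, P. Massart, Estimation of integral functionals of a density, Ann. Statist. 23 (1995) 11–29.

[4] G. Blanchard, N. Mücke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018) 971–1013.

[5] T.T. Cai, M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011) 1012–1041.

[6] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[7] A. Caponnetto, Y. Yao, Cross-validation based adaptation for regularization operators in learning theory, Anal. Appl. 8 (2010) 161–183.

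[8] B. Carl, I. Stephani, Entropy, Compactness and the Approximation of Operators, Cambridge University Press, 1990.

[9] D.E. Edmunds, H. Triebel, Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.

[10] B. Ferrere, F. Gamboa, J.-M. Loubes, Minimax additive regression under unknown dependent designs, arXiv:2609.39212, 2026.

[11] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner, When can unlabeled data improve the learning rate?, in: COLT, 2019.

[12] A. Green, S. Balakrishnan, R.J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs, arXiv:2111.07394, 2021.

[13] E.H. Kennedy, S. Balakrishnan, J.M. Robins, L. Wasserman, Minimax rates for heterogeneous causal effect estimation, Ann. Statist. 52 (2024) 793–816.

[14] G. Kerkyacharian, D. Picard, Estimating nonquadratic functionals of a density using Haar wavelets, Ann. Statist. 24 (1996) 485–507.

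[15] J. Lafferty, L. Wasserman, Statistical analysis of semi-supervised regression, in: NIPS, 2007.

[16] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[17] S.-G. Lv, Y.-L. Feng, Semi-supervised learning with the help of Parzen windows, J. Math. Anal. Appl. 386 (2012) 205–212.

[18] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression, Math. Stat. Learn. 4 (2021) 253–292.

[19] P. Niyogi, Manifold regularization and semi-supervised learning: some theoretical analyses, J. Mach. Learn. Res. 14 (2013) 1229–1250.

[20] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[21] D. Sanz-Alonso, R. Yang, Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective, arXiv:2008.11809, 2020.

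[22] A. Singh, R. Nowak, X. Zhu, Unlabeled data: now it helps, now it doesn't, in: NIPS, 2008.

[23] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[24] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999) 1564–1599.
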